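# Constant-Factor Ranking from a Non-Transitive Comparator with log₂ n! + O(n) Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*— A learned preference function need not be transitive, yet it is commonly used as the comparator of a sorting algorithm. Randomized QuickSort then misorders, in expectation, at most twice as many pairs as the comparator does, but it spends about 39% more comparisons than sorting requires. We show that a constant-factor guarantee does not need this overhead. We give a randomized sorter that always makes at most log₂ n! + O(n) comparisons and respects every answer it receives. For every comparator and every strict reference ranking, its expected number of misordered pairs is within a constant factor of the comparator's. For every ε > 0 and all large n, a variant uses at most log₂ n! + εn comparisons in expectation on every comparator, with a factor depending on ε. A second variant amplifies isolated comparator errors by at most log₂ e + ε, and all other errors by a constant depending on ε. Among sorters that respect their answers, log₂ e ≈ 1.443 is optimal for isolated errors, whereas the value for QuickSort is 2.**

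***Index Terms*— Feedback arc set, learning to rank, non-transitive preferences, query complexity, sorting.**

## I. Introduction

A pairwise ranking system has two parts: a model that compares two objects, and a procedure that turns comparisons into a list. In SortNet, proposed by Rigutini, Papini, Maggini and Scarselli [1], the first part is a neural network and the second is a binary search tree. The network can produce cycles. Its designers measured how often this happens and how much the result changes when the input is shuffled. They also found that comparing all pairs brings no significant gain over sorting.

Each comparison is an evaluation of the model, so these observations raise a basic question. How many comparisons must be added to those of ordinary sorting to protect a ranking against a non-transitive comparator?

Sorting $n$ objects requires $\log_2 n!=n\log_2 n-n\log_2 e+O(\log n)$ comparisons. An unbalanced search tree on a shuffled input is equivalent to randomized QuickSort, which has a constant-factor guarantee [2], [3] but uses about $1.39\,n\log_2 n$ comparisons. Balancing the search removes the overhead and can destroy the guarantee: under binary insertion, one wrong pair can cause $\Omega(\sqrt n)$ expected inversions (Example 1).

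In this paper, we obtain both properties together. Let $T$ be the comparator, $\sigma$ any strict ranking and $\pi$ the output, and let $\Delta$ count the pairs on which two relations disagree.

1) One sorter always makes at most $\log_2 n!+O(n)$ comparisons and satisfies $\mathbb E\,\Delta(\pi,\sigma)\le C\,\Delta(T,\sigma)$ for an absolute constant $C$. It is therefore a constant-factor approximation for minimum feedback arc set in tournaments (Theorem 1).

2) For large $n$, the expected number of comparisons can be reduced to $\log_2 n!+\varepsilon n$ on every comparator, with $C$ depending on $\varepsilon$. Thus even the linear term of the sorting bound can be approached (Theorem 2).

3) With $\log_2 n!+O_\varepsilon(n)$ comparisons, errors that are isolated in the sense of Section III cost at most $\log_2 e+\varepsilon$ inversions each in expectation, and other errors cost $O_\varepsilon(1)$. No sorter that respects its answers can improve the constant $\log_2 e$ (Theorem 3 and Proposition 1).

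These are three settings of one procedure. The unspecified constants are large and have not been optimized. The guarantees weigh all pairs equally, and they do not cover references with ties or top-$k$ measures.

Section II reviews earlier work. Section III gives the model, the lower bounds and the search trees. Section IV describes the procedure and bounds its errors. The three theorems are proved in Section V, and Section VI concludes.

## II. Related Works

Ailon, Charikar and Newman [2] proved that randomized QuickSort is a 3-approximation for minimum feedback arc set in tournaments. Ailon and Mohri [3] proved $\mathbb E\,\Delta(\pi,\sigma)\le2\Delta(T,\sigma)$ for the same algorithm, for a family of losses wider than ours. These are the closest results. Ostovari and Zarei [4] recently improved the factors for weighted tournaments in $O(n\log n)$ expected time. Other sorting algorithms have been studied as heuristics [5].

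Ordering by the number of wins is a 5-approximation [6], and the problem has a polynomial-time approximation scheme [7]. Both methods may read all pairs. Ailon [8] obtains a factor $1+\varepsilon$ from $O(\varepsilon^{-6}n\log^5n)$ comparisons. We know of no published constant-factor guarantee with $(1+o(1))\,n\log_2 n$ comparisons.

Independent random errors can be largely corrected by redundant comparisons [9], [10]. Here the errors are arbitrary, and there is almost no room for redundancy. The effect of a single wrong answer on QuickSort is studied in [11] and [12], and Proposition 1 uses the same kind of single-error count.

Several ingredients are borrowed. Routing objects through a sorted sample is the idea of Samplesort [13], and batches are inserted into an imperfect list in [10]. Changing algorithm when partitioning goes badly recalls introspective sorting [14]. Random shifts and scales of a hierarchical partition are standard [15], [16], and Lemma 6 charges errors as in [2]. The new point is to combine these ideas so that errors inherited from the sample contract at each level of the recursion, while the excess number of comparisons remains linear.

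## III. Sorting with a Non-Transitive Comparator

A *comparator* $T$ on a set $V$ specifies exactly one of $x\succ y$ and $y\succ x$ for each pair of distinct objects. The preferred object is to be ranked first. A *ranking* is a transitive comparator. We write $\Delta(T,T')$ for the number of unordered pairs on which $T$ and $T'$ differ, and $\mathrm{OPT}(T)=\min_\sigma\Delta(T,\sigma)$, where $\sigma$ ranges over rankings.

A possibly randomized sorter is *classical* if its output always agrees with every answer it has received. This is the kind of sorter considered in [1].

Fix a reference ranking $\sigma$, unknown to the algorithm, and write $x<y$ when $x$ precedes $y$ in $\sigma$. A pair is *wrong* if $T$ disagrees with $\sigma$ on it, and *inverted* if the output does. Let $B$ be the set of wrong pairs. The *length* of a pair is the difference between its two ranks in $\sigma$.

A wrong pair of length $k$ is *$\eta$-isolated* if each of its objects belongs to at most $\eta k$ wrong pairs of length at most $k$. In particular, $k\ge1/\eta$. By considering the longest such pair, we see that

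$$\text{each object belongs to at most }\eta s\text{ isolated pairs of length at most }s.\tag{1}$$

### A. Lower Bounds

An algorithm with a finite approximation factor must sort transitive inputs without error. It therefore needs at least $\log_2 n!$ expected comparisons on some input. For classical sorters, this also limits the factor.

*Proposition 1:* Fix $\eta>0$, and consider pairs $(T,\sigma)$ with exactly one wrong pair, which is $\eta$-isolated. For every classical sorter, the maximum of $\mathbb E\,\Delta(\pi,\sigma)$ over these instances is at least $\log_2e-o(1)$ as $n\to\infty$. The maximum of $\mathbb E\,\Delta(\pi,T)$ is at least $1+\log_2e-o(1)$.

*Proof:* Choose $\sigma$ on which the sorter makes at least $\log_2n!$ distinct comparisons in expectation. Let $p$ be the probability that it compares a given pair of length $k$. Reversing that pair does not change the run until the pair is compared, so it does not change $p$.

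If the pair is compared, the output inverts it. Each of the $k-1$ intermediate objects is then inverted with one of its ends. Hence

$$\mathbb E\,\Delta(\pi,\sigma)\ge pk,\qquad \mathbb E\,\Delta(\pi,T)\ge1+p(k-2)\qquad(k\ge2).\tag{2}$$

If the first expectation is always at most $\alpha$, summing $p$ over all pairs gives $\log_2n!\le\alpha n(1+\ln n)+O_\eta(n)$. The second claim follows in the same way. ■

*Example 1:* For QuickSort, $p=2/(k+1)$. By (2), its factor 2 is approached by a single isolated error.

Now consider binary insertion on a shuffled input. In each of the last $n/2$ insertions, the first probe has rank $n/2\pm O(\sqrt n)$ with probability at least $7/8$, by Chebyshev's inequality. The new object lies in the first quarter with probability $1/4-o(1)$. Thus $\Omega(n)$ expected comparisons fall on $O(n^{3/2})$ pairs of length $\Omega(n)$. By (2), reversing one of these pairs causes $\Omega(\sqrt n)$ expected inversions.

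### B. Random Search Trees

Example 1 suggests using a nearly balanced tree in which no position is likely to be near the root.

A list $z_1,\dots,z_m$ has $M=m+1$ *gaps*, numbered $0,\dots,m$. Index $i$ separates gaps $i-1$ and $i$. A node $v$ of a search tree is an interval of gaps, and its *width* $|v|$ is their number. A node of width at least two is divided at an index, its *pivot*. Let $s(i)$ be the width of the node whose pivot is $i$.

The root may extend beyond $0,\dots,m$. Indices outside $1,\dots,m$ are then dummies, which direct every object toward the real gaps at no cost.

A random tree is *admissible with constants $a,C_0$* if it has the following properties.

- **(T1)** Every child has at most $2/3$ of its parent's width. The children of any node other than the root differ in width by at most one. A node at depth $h$ has width at most $aM2^{-h}+1$.
- **(T2)** $\Pr[s(i)\ge s]\le C_0/s$ for all $1\le i\le m$ and $s>0$.

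*Lemma 1:*

(a) For $0<\delta\le1/3$ and $M\ge1/\delta$, there is an admissible tree with $a=1+\delta$ and $C_0=72/\delta$.

(b) For $0<\gamma\le1$, there is an admissible tree with $a=2+2/\gamma$ and $C_0=6$, in which all siblings differ in width by at most one. For $s\ge2$ and $i\ne i'$, it satisfies

$$\Pr[s(i)\ge s]\le\frac{(1+\gamma)\log_2e}{s-1},\qquad \Pr[s(i)\ge s,\ s(i')\ge s]=O\!\left(\frac{|i-i'|}{s^3}\right).\tag{3}$$

*Proof:* (a) Choose the root pivot $p$ uniformly among the integers with $|p-M/2|\le\delta M/2$. There are at least $\delta M/2$ choices. Bisect the left part repeatedly, using the indices $\lfloor jp2^{-k}\rfloor$ at depth $k$, and treat the right part symmetrically. This gives (T1).

Suppose that $i\le p$ is a pivot at depth at most $k$. Then $i=\lfloor jp2^{-k}\rfloor$ for some $1\le j\le2^k$. Each $j$ allows at most $2^{k+1}/j$ values of $p$. Since $M/3\le p\le2M/3$, the possible values of $j$ lie within a factor 4 of one another, so their reciprocals sum to less than 3.

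Counting both sides, $i$ has depth at most $k$ with probability at most $24\cdot2^k/(\delta M)$. A node of width at least $s\ge2$ has depth $k$ with $2^k\le3M/s$. This gives (T2).

(b) Let $Q=1+1/\gamma$. Choose $w$ so that $\log_2(w/(QM))$ is uniform on $[0,1)$, and then choose $o$ uniformly in $[0,w-M]$. The nodes at depth $k$ are delimited by the indices $\lfloor jw2^{-k}-o\rfloor$, $0\le j\le2^k$, and division stops at width one. Again (T1) holds.

Given $w$, there are $w/u$ nodes of nominal length $u=w2^{-k}$. Each has pivot $i$ with probability at most $1/(w-M)$, for a total of at most $(1+\gamma)/u$. Width at least $s$ requires $u>s-1$. Summing over $k$ and averaging over $w$ gives at most

$$(1+\gamma)\int_{s-1}^\infty\frac{du}{u^2\ln2}.$$

This proves the first bound in (3), and (T2) follows.

For the second bound, let $u$ be the unique number $w2^{-k}$, $k\in\mathbb Z$, in $[s/4,s/2)$. Before rounding, both pivots lie on the grid $u\mathbb Z-o$. Given $w$, this happens for $i$ with probability at most $8/s$. It also requires $\bigl|ju-|i-i'|\bigr|<1$ for an integer $1\le j\le8|i-i'|/s$. The density of $u$ is at most $6/s$, so this condition on $w$ has probability $O(|i-i'|/s^2)$. ■

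An object $y$ descends the tree by going left at index $i$ if $y\succ z_i$, and right otherwise. Suppose that its intended gap is $r$. Index $i$ is *misleading* if its answer directs $y$ away from $r$. Its *distance* from $r$ is $d_i=i-r$ for $i>r$, and $d_i=r+1-i$ otherwise.

*Lemma 2:* If $y$ reaches a node whose nearest gap is at distance $D\ge1$ from $r$, then some proper ancestor has a misleading pivot $i$ with

$$D/2<d_i\le D,\qquad s(i)>D/2.$$

If there are $\mu$ misleading indices and the tree is admissible, the expected distance from $r$ to the leaf reached by $y$ is at most $4C_0\mu$.

*Proof:* By symmetry, let the node lie to the right of $r$. Its left boundary $r+D$ is the pivot of an ancestor. Let $i$ be the index of least depth in $(r+D/2,r+D]$. Its subtree contains all indices in this range. It is therefore an ancestor of the given node, and $s(i)>D/2$. It sent $y$ to the right, so it is misleading.

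The final distance is thus at most the sum of $2d_i\mathbf 1[s(i)>d_i/2]$ over the misleading indices. Now apply (T2). ■

## IV. Ranking Through a Sorted Sample

### A. Sorting Algorithm

Algorithm 1 has parameters $K,L\ge2$, $\lambda\ge1$, $t\ge0$ and $\delta\in(0,1/3]$. It uses an admissible tree, a classical *sample sorter*, and a *cell sorter*. The last is any deterministic algorithm that sorts $c$ transitively ordered objects in at most $c\log_2c+O(c)$ comparisons.

**Algorithm 1** One stage on $n$ objects

```
 1: Shuffle the objects. Set M = ⌈n/K⌉ and m = M − 1.
 2: Let S be the first m objects and Y the others.
 3: Order S with the sample sorter, obtaining τ = (z_1, ..., z_m).
 4: Draw the tree independently and place all of Y at its root.
 5: for each node v reached, holding c objects, from the root down do
 6:    if |v| ≤ λ, or c > LK|v|, or v fails the optional test then
 7:       declare v a cell
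 8:    else split v: compare its objects with its pivot and pass them down
 9: for each cell v do
10:    Start with its objects as one piece. For t rounds, partition every
       nonempty piece around a uniformly random member, as in QuickSort.
11:    Sort each remaining piece with the cell sorter, obtaining one list.
12:    Locate the pivot of v in this list by binary search, pass the two
       sublists to the children, and repeat down to the leaves.
13: return τ with the resulting sublists inserted in its gaps.
```

The *optional test* is used only in Theorem 2. It draws $|v|$ objects of the node with replacement and compares them with the pivot. It estimates the load of each child $w$ as $c$ times the observed frequency. The node fails if some estimate exceeds $(1+2\delta)K|w|$. An empty node passes.

Whenever a requested comparison follows from earlier answers by transitivity, the implied answer is used instead. All answers then agree with some linear order. The procedure sorts linear orders correctly, so it outputs that order and is classical.

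This rule does not alter the comparator's answers in the test or in lines 8 and 10. An object arriving at a node has been compared only with pivots of its ancestors, which implies nothing about the current pivot. Line 10 will be used only without the test, and then two members of a piece have identical previous answers, so no relation between them is implied.

The stage is used for $n\ge n_0$, where the constant $n_0$ is large enough that $M\ge1/\delta$, $M>\lambda$ and $m/(n+1)\ge(1-\delta/4)/K$. Smaller inputs are handled by merge sort.

### B. Number of Comparisons

*Lemma 3:* For fixed parameters, the stage always makes at most $(n-m)\log_2n+O(n)$ comparisons outside line 3. Line 12 accounts for $O(\sqrt{aMn})$ of them, with an absolute implied constant.

*Proof:* Consider a cell at depth $h\ge1$ with $c$ objects and parent $u$. We have $c\le LK|u|$. Since $|u|\ge2$, (T1) gives $2^hc\le4aLKM=O(n)$. This also holds for the root. Routing and sorting therefore cost $h+t+\log_2c+O(1)\le\log_2n+O(1)$ per object.

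A test that passes makes only comparisons needed for routing. Failed tests cost at most the total width of the cells, which is at most $aM+1$.

A binary search in a list of $q$ objects costs at most $2\sqrt q$. Level $j$ below a cell thus costs at most $2\sqrt{2^jc}$. There are at most $\log_2|v|+2$ levels, so the cell costs $O(\sqrt{|v|c})$. Sum over the cells by the Cauchy–Schwarz inequality. ■

### C. Measures of the Ranking Error

The recursion must control how a list looks to an object that took no part in producing it. Let $\pi=(\pi_1,\dots,\pi_k)$, and let $y$ be an outside object preceded in $\sigma$ by exactly $r$ members of the list. Put

$$\chi(y,\pi)=\#\{i:\mathbf 1[\pi_i<y]\ne\mathbf 1[i\le r]\}.$$

If inserting $y$ in some gap inverts it with $j$ objects, that gap is within $j$ of $r$. Hence $\chi(y,\pi)\le2j$.

Let $\beta$ denote the fraction of wrong pairs in the set under consideration. A sorter has *quality $A$ at size $k$* if the following hold for all $T$ and $\sigma$.

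- **(Q1)** On $k$ objects, $\mathbb E\,\Delta(\pi,\sigma)\le A\beta k^2$.
- **(Q2)** On $k+1$ objects, if a uniformly random object $y$ is withheld and the others are sorted, then $\mathbb E\,\chi(y,\pi)\le A\beta k$.

Assume that the sample sorter has quality $A\ge1$ at size $m$. We analyze the stage in both situations together. In the second, which is needed only without the test, we call the withheld object the *spectator* and count it in $V$ and $Y$. Given $S$, it is uniform in $Y$. In this section, implied constants depend only on $\delta$ and $C_0$.

For $x\in V$, let $r(x)$ be the number of sample objects $z\le x$, and put $f_i=|i-r(z_i)|$. For $y\in Y$, define:

- $\ell(y)$, the leaf that $y$ would reach by descending the whole tree;
- $D(y)=|\ell(y)-r(y)|$;
- $\mu(y)$, the number of indices that are misleading for the intended gap $r(y)$.

The total misplacement is

$$G=\sum_{y\in Y}\bigl(D(y)+\mu(y)+\chi(y,\tau)\bigr)+\sum_{i=1}^mf_i.$$

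A misleading index either forms a wrong pair with $y$ or is counted by $\chi(y,\tau)$. Also, $\sum f_i\le2\Delta(\tau,\sigma)$, since $f_i$ is at most the number of inversions involving $z_i$. A random subset has expected wrong-pair fraction $\beta$. Thus (Q1), (Q2) and Lemma 2 give

$$\mathbb E\,G=O(A\beta n^2/K).\tag{4}$$

Let $Y(v)=\{y\in Y:\ell(y)\in v\}$ and $c_v=|Y(v)|$. A spectator would stop at the first node on its path with $|v|\le\lambda$ or $c_v-1>LK|v|$. In the second situation we define cells and split nodes by this rule. They then do not depend on which object is the spectator, and they agree with the actual run along its path. In both situations, a split node has $c_v\le2LK|v|$.

A cell is *dirty* if some member of $Y(v)$ belongs to a wrong pair, and *clean* otherwise. There are at most $2|B|$ dirty cells.

On a clean cell, $\ell$ is nondecreasing in $\sigma$. All comparisons requested there agree with the order that lists its members by $\sigma$ and puts each $y$ in gap $\ell(y)$. A chain of known relations cannot leave the cell and return to it, so no implied answer contradicts this order. The stage therefore produces it, and a spectator can be inserted in the same way. In a dirty cell, we let the spectator follow the pivots of line 10 and insert it anywhere in its final piece.

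Now sum, over $y\in Y$, the number of objects inverted with $y$. In the second situation, the term of $y$ is evaluated with $y$ as the spectator. Write the sum as $I_1+2I_2+I_3$, where $I_1$ counts inversions with the sample, $I_2$ counts unordered pairs in different cells, and $I_3$ counts ordered pairs in the same cell. Since $|Y|\ge n/2$, the two situations give respectively

$$\Delta(\pi,\sigma)\le\Delta(\tau,\sigma)+I_1+I_2+I_3,\qquad \mathbb E\,\chi\le\frac4n\,\mathbb E(I_1+2I_2+I_3).\tag{5}$$

*1) Inversions With the Sample:* An object in gap $\ell(y)$ is inverted with at most $D(y)+\chi(y,\tau)$ sample objects. Its actual gap can differ only inside a dirty cell. Therefore

$$I_1\le G+\sum_{v\text{ dirty}}c_v(|v|-1).\tag{6}$$

*2) Overloaded Nodes:* Call an interval $J$ of $\sigma$ *thin* if it contains at most $(1-\delta/2)|J|/K$ sample objects. The Chernoff bound holds for sampling without replacement [17], and gives

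$$\Pr[J\text{ is thin}]\le\exp\bigl(-\delta^2|J|/(40K)\bigr).\tag{7}$$

Let $R(y)$ be the largest size of a thin interval $J$ separated from $y$ by at most $40|J|^2$ objects, or zero if there is none. Let $W_j$ be the sum of $R(y)^2\mathbf 1[R(y)\ge j]$ over the objects that belong to wrong pairs. For each $y$, there are $O(s^2)$ candidate intervals of size $s$. Hence

$$\mathbb E\,W_j\le\omega(j)|B|,\tag{8}$$

where $\omega$ depends only on $K$ and $\delta$, is bounded, and tends to zero as $j\to\infty$.

The next lemma attributes every overload either to misplacement or to a sampling accident close to any chosen member.

*Lemma 4:* Let $w$ be a node with $c=c_w>(1+\delta)K|w|$. Let $v$ be $w$ or its parent, and let $y_0\in Y(v)$. Then

$$c^2\le\frac{128K}{\delta^2}\sum_{y\in Y(v)}D(y)\qquad\text{or}\qquad R(y_0)\ge c/2.$$

*Proof:* Suppose that the first inequality fails, and put $\rho=\delta c/(16K)$. Then $D(y_0)<c^2/K$, and at least $(1-\delta/8)c$ members of $Y(w)$ have $D(y)\le\rho$.

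Let $J$ be the smallest interval of $\sigma$ containing these members. Its number of sample objects is at most

$$|w|+2\rho\le\frac cK\left(1-\frac{5\delta}8\right)\le\left(1-\frac\delta2\right)\frac{|J|}K.$$

Thus $J$ is thin, and $|J|\ge c/2$.

Let $I$ be the interval strictly between $y_0$ and $J$. Since $|v|\le3|w|$, it contains at most $D(y_0)+|v|+\rho\le5c^2/K$ sample objects. If $|I|\ge10c^2$, then $I$ is itself thin and adjacent to $y_0$. Otherwise $|I|\le40|J|^2$. Either way, $R(y_0)\ge c/2$. ■

Suppose that $\lambda=1$ and the test is absent. Every cell then has $c_v>LK|v|$, or is a leaf with $c_v\le LK$. Apply Lemma 4 to each dirty cell of the first kind, choosing $y_0$ in a wrong pair. Since $|v|\le c_v/K$ for these cells, we obtain

$$\sum_{v\text{ dirty}}c_v(|v|-1)\le O(G)+4W_{LK/2},\qquad \sum_{v\text{ dirty}}c_v^2\le O(KG)+4W_0+2L^2K^2|B|.\tag{9}$$

*3) Inversions Between Cells:* Suppose that two objects are inverted when a node $v$ is split at $z=z_i$. The one farther from $z$ in $\sigma$, say $y$, forms a wrong pair with $z$. In case of a tie both do, and we choose either. Charge the inversion to $(y,z)$.

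If this wrong pair has length $k$, its total charge is at most $\min(2k,c_v)$. Let $H$ be the number of sample objects strictly between $y$ and $z$. Given a parameter $\Lambda\ge3$, call the charge *near* if $H+1\le\Lambda|v|$, and *far* otherwise.

*Lemma 5:* The expected near charge of each ordered wrong pair is at most $2C_0\Lambda$. The expected sum of all far charges is $O(L^2K^2/\Lambda)\,\mathbb E\,G$.

*Proof:* Consider the $k$ objects from $y$, excluded, to $z$, included. Distribute one unit equally among those that lie in $S$, if there are any. By symmetry,

$$\mathbb E\,\frac{\mathbf 1[z\in S]}{H+1}\le\frac1k.\tag{10}$$

Given $S$ and $\tau$, a near charge has probability at most $C_0\Lambda/(H+1)$ by (T2), and size at most $2k$. This proves the first claim.

For $y\in Y(v)$, we have $H+1\le D(y)+|v|+f_i$. A far charge therefore requires $|v|\le3D(y)/\Lambda$ or $|v|\le3f_i/\Lambda$.

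In the first case, the charge is at most $2LK|v|$. Widths decrease geometrically along the path of $y$, so these charges total $O(LKD(y)/\Lambda)$.

In the second case, all charges at $z_i$ total at most $4L^2K^2s(i)^2$. Integrating (T2) gives $\mathbb E\bigl[s(i)^2\mathbf 1[s(i)\le u]\bigr]\le2C_0u$. Take $u=3f_i/\Lambda$ and sum over $i$. ■

*4) Inversions Within Cells:* Let $b_v$ be the number of wrong pairs inside $Y(v)$.

*Lemma 6:* We have

$$\mathbb E\,I_3\le\mathbb E\sum_{v\text{ dirty}}\bigl(4t\,b_v+(2/3)^tc_v^2\bigr).$$

*Proof:* Let a piece $P$ have $q\ge2$ objects and $b$ wrong pairs. Let $F_j(P)$ be its expected contribution to $I_3$ when $j$ rounds remain. Then $F_0(P)\le q(q-1)$.

A pivot $z$ leaves pieces $P_z^-$ and $P_z^+$. Every inversion it creates contains an object that forms a wrong pair with $z$. Over all choices of $z$, at most $2b(q-1)$ unordered inversions are created. Each pivot has probability at most $1/(q-1)$, with or without a spectator. Hence

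$$F_j(P)\le4b+\frac1{q-1}\sum_z\bigl(F_{j-1}(P_z^-)+F_{j-1}(P_z^+)\bigr).$$

A wrong pair remains within a piece for at most $q-2$ pivots. In any triple, at most two members leave the other two together. The numbers of surviving ordered pairs thus sum to at most $4\binom q3$. Induction gives $F_j(P)\le4jb+(2/3)^jq(q-1)$. ■

## V. Main Results

### A. A Constant Factor with Linear Excess

*Theorem 1:* There are an absolute constant $C$ and a randomized classical sorter that always makes at most $\log_2n!+Cn$ comparisons and satisfies

$$\mathbb E\,\Delta(\pi,\sigma)\le C\,\Delta(T,\sigma)$$

for every comparator $T$ and ranking $\sigma$. In particular, $\mathbb E\,\Delta(\pi,T)\le(C+1)\,\mathrm{OPT}(T)$.

*Proof:* Use Algorithm 1 as its own sample sorter, with $\delta=1/3$, $L=2$, $\lambda=1$, the tree of Lemma 1(a), merge sort in the cells, and no test. The sizes decrease geometrically, so Lemma 3 gives $n\log_2n+O(n)$ comparisons.

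We prove by induction that the sorter has some fixed quality $A$ at every size. For $n<n_0$, there is no error if $\beta=0$, and otherwise $\beta\ge n_0^{-2}$. Thus $A\ge n_0^2$ suffices.

For $n\ge n_0$, combine (4), (6), (8), (9) and Lemmas 5 and 6. In both situations we obtain

$$\mathbb E(I_1+2I_2+I_3)\le\beta n^2\left[C_1A\left(\frac1K+\frac K\Lambda+\Bigl(\frac23\Bigr)^t\right)+C_2\right].$$

Here $C_1$ is absolute, and $C_2$ depends on $K,\Lambda,t$ but not on $A$.

Choose $K$, and then $\Lambda$ and $t$, so that the coefficient of $A$ is at most $1/8$. Choose $A\ge\max(8C_2,n_0^2)$. The right-hand side is then at most $A\beta n^2/4$. Since also $\mathbb E\,\Delta(\tau,\sigma)\le A\beta n^2/4$, (5) yields (Q1) and (Q2) at size $n$.

Finally, in (Q1) we have $\beta n^2\le4\Delta(T,\sigma)$. The last assertion is the triangle inequality. ■

Two independent runs consequently differ on at most $2C\cdot\mathrm{OPT}(T)$ pairs in expectation. The dependence on the initial shuffle, examined experimentally in [1], is thus controlled by the distance of the comparator from transitivity, as it is for QuickSort.

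In the rest of this section, the sample is sorted by the algorithm of Theorem 1. Hence $A$ is absolute, and no spectator is needed.

### B. Approaching the Sorting Bound

We use the theorem of Sergeev [18] that $c$ elements of a linear order can be sorted with at most $\log_2c!+o(c)$ comparisons in the worst case.

*Theorem 2:* For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized classical sorter with the following properties, for every comparator $T$ and ranking $\sigma$.

1) For $n\ge C_\varepsilon$, it makes at most $\log_2n!+\varepsilon n$ comparisons in expectation.
2) It always makes at most $\log_2n!+C_\varepsilon n$ comparisons.
3) It satisfies $\mathbb E\,\Delta(\pi,\sigma)\le C_\varepsilon\Delta(T,\sigma)$.

*Proof:* Run one stage with small $\delta$, the tree of Lemma 1(a), $L=2$, $t=0$, the optional test, and Sergeev's algorithm in the cells. Lemma 3 gives property 2.

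Call a test *faulty* if an observed frequency differs from the true one by at least $\delta/6$. By Hoeffding's inequality [17], at a node of width $s$ this has conditional probability at most

$$\varphi(s)=2e^{-\delta^2s/18}.$$

A tested node $v$ has $c_v\le2K|v|\le6K|w|$ for each child $w$. A test that is not faulty therefore estimates $c_w$ to within $\delta K|w|$. If it passes, both children have $c_w\le(1+3\delta)K|w|$. If it fails, some child has $c_w>(1+\delta)K|w|$.

*Number of comparisons.* For a constant $b=b(\delta)$, the cell sorter uses at most $c\log_2(c/e)+\delta c+b$ comparisons on $c\ge1$ objects. Every cell has width greater than $\lambda/3$, so there are at most $3M/\lambda$ cells.

Consider a nonempty cell at depth $h$. If it is the root, or if the test at its parent was not faulty, then $c_v\le(1+3\delta)K|v|$. For $\lambda\ge6$, (T1) gives

$$h+\log_2(c_v/e)\le\log_2(KM/e)+O(\delta+1/\lambda).$$

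In all other cells $c_v\le6K|v|$, which adds at most $\log_26$ per object. The expected number of objects in those cells is at most

$$\mathbb E\sum_{|u|>\lambda}2K|u|\,\varphi(|u|)\le2KM\sum_{s>\lambda}\varphi(s),$$

because the nodes containing a given gap have distinct widths.

Line 12 costs $O(\sqrt{Mn})$, failed tests cost at most $M$, and the sample costs at most $m\log_2(n/e)+O(m)$. For large $n$, the expected total is thus at most

$$n\log_2\frac ne+n\cdot O\!\left(\delta+\frac1{\sqrt K}+\frac{1+b}\lambda+\sum_{s>\lambda}\varphi(s)\right)+O(K),$$

with absolute implied constants. Choose $\delta$ small, and then $K$ and $\lambda$ large. Since $n\log_2(n/e)\le\log_2n!$, property 1 follows.

*Ranking error.* Implied constants may now depend on $\varepsilon$. By (4), $\mathbb E\,G=O(|B|)$. By (5), (6) and Lemmas 5 and 6, it suffices to prove

$$\mathbb E\sum_{v\text{ dirty}}(c_v+|v|)^2=O(|B|).$$

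Choose in each dirty cell an object $y_0$ of a wrong pair. Cells with $c_v>2K|v|$ contribute $O(G+W_0)$ by Lemma 4. Every other cell has $c_v+|v|\le3K|v|$ and is of one of three kinds.

- If $|v|\le\lambda$, it contributes $O(1)$.
- If it failed a test that was not faulty, it has a child with $c_w>(1+\delta)K|w|$, and $c_v+|v|\le9c_w$. By Lemma 4, these cells contribute $O(G+W_0)$.
- If it failed a faulty test, charge it to $y_0$. The nodes on the path of any object have distinct widths, so the expected charge of that object is at most $\sum_s(3Ks)^2\varphi(s)=O(1)$.

Together with (8), this proves property 3 for $n\ge n_0$. Smaller inputs are covered by enlarging $C_\varepsilon$. ■

### C. The Optimal Constant for Isolated Errors

*Theorem 3:* For every $\varepsilon>0$, there are $\eta>0$, a constant $C_\varepsilon$ and a randomized classical sorter that always makes at most $\log_2n!+C_\varepsilon n$ comparisons and has the following property. For any $T$ and $\sigma$, let $B_1$ be the set of $\eta$-isolated wrong pairs and $B_2$ the set of remaining wrong pairs. Then

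$$\mathbb E\,\Delta(\pi,\sigma)\le(\log_2e+\varepsilon)|B_1|+C_\varepsilon|B_2|.$$

The statement is false for classical sorters if $\log_2e$ is replaced by a smaller constant, even without a limit on the number of comparisons.

*Proof:* The last assertion is Proposition 1.

For the upper bound, fix a small $\gamma\in(0,1/8]$. Run one stage with the tree of Lemma 1(b), $\delta=1/3$, $\lambda=1$, merge sort in the cells, and no test. Lemma 3 gives the number of comparisons. Since $A$ and $C_0$ are absolute, (4) reads $\mathbb E\,G=O(|B|/K)$.

Choose the parameters in the following order.

1) Take $K$ so large that $\mathbb E\,\Delta(\tau,\sigma)$ and $\mathbb E\,G$ are at most $\gamma|B|$.
2) Take $L$ so large that $\omega(LK/2)\le\gamma$. By (6) and (9), $\mathbb E\,I_1=O(\gamma|B|)$.
3) Take $\Lambda$ and $t$ so large that the far charges and $(2/3)^t\sum_{v\text{ dirty}}c_v^2$ both have expectation at most $\gamma|B|$.

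Finally, let $\eta$ be small, and in particular less than $1/n_0$. Inputs with $n<n_0$ then have no isolated pairs and are covered by $C_\varepsilon$.

Below, $O_*$ allows dependence on all parameters except $\eta$, and $o(1)$ refers to $\eta\to0$, uniformly in $n$, $T$ and $\sigma$. It remains to bound the near charges and the term $4t\sum b_v$ of Lemma 6. Pairs of $B_2$ contribute $O_*(|B_2|)$ to both.

Call an isolated pair of length $k$ *regular* if the number $H$ of sample objects between its ends is at least $k/(2K)$. A regular pair has $H\ge1/(2K\eta)$. By (7), irregularity has probability exponentially small in $k\ge1/\eta$. An irregular pair contributes at most $2k+4t$, so all such pairs contribute $o(1)|B_1|$ in expectation.

*Regular pairs within a cell.* A nonempty cell has $|v|\le c_v$. If it contains both ends $y,y'$ of a regular pair, then

$$k/(2K)\le H\le D(y)+D(y')+c_v.$$

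Thus $k\le6K\max\{D(y),D(y'),c_v\}$. By (1), there are at most $6\eta K\bigl(G+\sum_{v\text{ dirty}}c_v^2\bigr)$ such pairs. By (9), their expected contribution is $O_*(\eta)|B|$.

*Near charges of regular pairs.* Consider a charge to $(y,z)$ at a node $v$, with $z=z_i$. The other object of each charged inversion either lies between $y$ and $z$, or forms with $z$ a wrong pair of length at most $k$. The charge is therefore at most $(1+\eta)k\le4KH$. There are three cases.

*Case 1: $f_i>\gamma H$.* Then $k\le2Kf_i/\gamma$. By (1), at most $O_*(\eta f_i)$ objects $y$ qualify for a given $i$. By (T2), the near charge of each has expectation at most $4KC_0\Lambda$ over the tree. The total expectation is $O_*(\eta)\,\mathbb E\,G$.

In the other two cases $f_i\le\gamma H$, and hence

$$(1-\gamma)H\le|i-r(y)|\le2H.$$

*Case 2: some gap of $v$ is within $\gamma H$ of $r(y)$.* One child of $v$ has width at least $(1-2\gamma)H$, so $s(i)\ge2(1-2\gamma)H-1$. Given $S$ and $\tau$, and for small $\eta$, (3) bounds the probability of this event by

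$$(1+O(\gamma))\,\frac{\log_2e}{2(H+1)}.$$

Multiply by $(1+\eta)k$ and apply (10). The two orientations of a pair together contribute at most $(1+O(\gamma))\log_2e$.

*Case 3: every gap of $v$ is farther than $\gamma H$ from $r(y)$.* Lemma 2 gives an index $i'\ne i$ that is misleading for $y$. Its distance $d$ from $r(y)$ satisfies $\gamma H/2<d\le2H$, and $s(i')>d/2$.

Fix $S$, $\tau$, $y$ and a misleading index $i'$. Every candidate $z$ has $H<2d/\gamma$. By (1), there are $O_*(\eta d)$ candidates. Each has charge $O_*(d)$ and satisfies $|i-i'|=O_*(d)$.

Since the charge is near, both $s(i)$ and $s(i')$ are at least $d/(2\Lambda)$, which is at least 2 for small $\eta$. By the second bound in (3), this event has probability $O_*(d^{-2})$. Each misleading index therefore accounts for $O_*(\eta)$, and the total expectation is $O_*(\eta)\,\mathbb E\,G$.

Collecting the terms in (5), we obtain

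$$\mathbb E\,\Delta(\pi,\sigma)\le(\log_2e)|B_1|+\bigl(O(\gamma)+o(1)\bigr)|B|+O_*(|B_2|).$$

The constant in $O(\gamma)$ is absolute. Taking $\gamma$ small, and then $\eta$ small, completes the proof. ■

When all wrong pairs are isolated with respect to an optimal ranking, Theorem 3 gives the approximation factor $1+\log_2e+\varepsilon\approx2.443+\varepsilon$. By (2), the factor of QuickSort on this class tends to 3. By Proposition 1, no classical sorter has a factor below $1+\log_2e$.

## VI. Conclusion

A constant-factor guarantee against an arbitrary non-transitive comparator costs only $O(n)$ comparisons beyond the sorting bound, and only $\varepsilon n$ in expectation if the factor may depend on $\varepsilon$. For isolated errors, the best amplification factor of a sorter that respects its answers is exactly $\log_2e$. On such errors, the shuffled search tree is asymptotically optimal in neither its number of comparisons nor its worst-case accuracy, and a single algorithm improves both.

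Three questions are not settled here. The first is whether $\log_2n!+o(n)$ comparisons allow a fixed approximation factor. The second is whether $\log_2e$ can be reached without the isolation condition. The third is whether a linear excess suffices for references with ties and for measures that emphasize the top of the list.

## References

[1] L. Rigutini, T. Papini, M. Maggini, and F. Scarselli, "SortNet: Learning to rank by a neural preference function," *IEEE Trans. Neural Netw.*, vol. 22, no. 9, 2011.

[2] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, no. 5, art. 23, 2008.

[3] N. Ailon and M. Mohri, "An efficient reduction of ranking to classification," in *Proc. COLT*, 2008.

[4] M. Ostovari and A. Zarei, "Improved combinatorial approximation for feedback arc set and rank aggregation," *J. Graph Algorithms Appl.*, vol. 30, no. 1, pp. 133–150, 2026.

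[5] F. J. Brandenburg and K. Hanauer, "Sorting heuristics for the feedback arc set problem," Univ. Passau, Tech. Rep. MIP-1104, 2011.

[6] D. Coppersmith, L. Fleischer, and A. Rudra, "Ordering by weighted number of wins gives a good ranking for weighted tournaments," in *Proc. SODA*, 2006.

[7] C. Kenyon-Mathieu and W. Schudy, "How to rank with few errors," in *Proc. STOC*, 2007.

[8] N. Ailon, "An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity," *J. Mach. Learn. Res.*, vol. 13, 2012.

[9] M. Braverman and E. Mossel, "Noisy sorting without resampling," in *Proc. SODA*, 2008.

[10] B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna, "An optimal sorting algorithm for persistent random comparison faults," arXiv:2508.19785, 2025.

[11] Z. Gui and W. Shen, "How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles," arXiv:2610.25739, 2026.

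[12] A. Janfaza and M. Qaempanah, "Approximating static and offline dynamic minimum linear arrangement," arXiv:2612.36378, 2026.

[13] W. D. Frazer and A. C. McKellar, "Samplesort: A sampling approach to minimal storage tree sorting," *J. ACM*, vol. 17, no. 3, 1970.

[14] D. R. Musser, "Introspective sorting and selection algorithms," *Softw. Pract. Exper.*, vol. 27, no. 8, 1997.

[15] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[16] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, no. 3, 2004.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, 1963.

[18] I. S. Sergeev, "On the upper bound of the complexity of sorting," *Comput. Math. Math. Phys.*, vol. 61, no. 2, 2021.
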